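# Mixing Fidelities in Adaptive Experiments: The Optimal Allocation in Multi-Fidelity Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter comparing $k$ alternatives can often measure each one at several fidelities, paying less for measurements that may be more biased. Existing theory looks for one optimal fidelity per arm. This is justified for two arms, but the structure of the optimal allocation for more arms, and its efficient computation, have remained open. This paper settles both questions for Gaussian outcomes. With three or more arms, one fidelity per arm is strictly suboptimal on an open set of instances, whatever the costs and bias bounds. We classify the combinations of fidelities that are optimal on a set of positive measure: each suboptimal arm uses at most two, all arms together use at most $2k-2$, and every such combination occurs. Insisting on one fidelity per arm raises the cost by a factor of at most $e/(e-1)$, and this constant is sharp. We also compute the optimal allocation in time nearly linear in $k$.

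## 1 Introduction

Research on best-arm identification asks how to find the best of several alternatives with little experimentation. In the standard model there is one way to measure each alternative, or arm. In engineering design and in the tuning of learning algorithms there are usually several. A design can be simulated on a coarse grid or a fine one, and a model can be trained briefly or to completion. The multi-fidelity bandit model of Kandasamy et al. (2016) describes such choices by giving each fidelity a known cost and a known bound on its bias.

A recurring idea in this literature is that each arm has an *optimal fidelity*, at which it should be measured almost exclusively. Cheap measurements dismiss a clearly inferior arm, while a close competitor calls for accurate ones. Poiani et al. (2022) and Wang et al. (2023) propose formulas for such a fidelity.

Poiani et al. (2024) determined the minimal asymptotic cost as the value of a max-min problem, and showed that the earlier formulas can select the wrong fidelity. They also proved that, with two arms, almost every instance does have one optimal fidelity per arm.[^1] Their work leaves two questions. Does an optimal fidelity exist when there are more arms? And can the optimal allocation be computed efficiently? They report finding no efficient method, which prevented them from using the tracking approach that is standard with a single fidelity.

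[^1]: We refer throughout to the preprint version of their paper, where this result (Theorem 3.2) is stated for two arms. Section 2 shows that the corresponding statement for three arms is false.

Our goal is to answer both questions. The method comes from Qin and Russo (2024), who study the tradeoff between regret and experiment length in a single-fidelity model. They view the cost of experimentation as the value of a game against a skeptic, and solve explicitly for the *skeptic's* strategy. That strategy makes every arm equally informative per unit of cost. With several fidelities, the experimenter buys only those measurements among which the skeptic keeps her indifferent. So we can learn which fidelities she uses by counting the indifferences that the skeptic can sustain.

### 1.1 Contributions

1. **A classification of the optimal choices of fidelities.** For almost every instance the optimal allocation is unique. It uses at most two fidelities on each suboptimal arm and at most $2k-2$ arm–fidelity pairs overall. Conversely, for every choice of costs and bias bounds, each pattern obeying these limits is optimal on an open set of instances (Theorem 1). The result extends to Poisson outcomes, and to Bernoulli outcomes with bias bounds below $1/2$.

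2. **The exact price of one fidelity per arm.** The best such allocation costs at most $e/(e-1)\approx1.58$ times the optimum. No smaller constant is valid, even with two fidelities (Theorem 2).

3. **Efficient computation.** Once spending on the best arm is fixed, the rest of the allocation can be computed exactly, one arm at a time. With $M$ fidelities, this gives a $(1+\epsilon)$-optimal allocation in $O((k+M)M^3\ln(kM/\epsilon))$ operations, independently of the gaps between the arms (Theorem 3).

**Limitations.** Our results concern the leading term of the cost as the error probability vanishes. The open sets in Theorem 1 can be small, and the instances that approach $e/(e-1)$ have many arms and very unequal costs. Theorems 2 and 3 are proved only for Gaussian outcomes. For other exponential families we bound the price of one fidelity per arm by 2.

## 2 Numerical teaser

The main phenomenon appears in an example that can be checked by hand. There are three arms and two fidelities. Fidelity 1 costs 1 and has bias at most 20. Fidelity 2 costs 4 and is unbiased. Noise is Gaussian with variance $1/2$, so the KL divergence between two means is their squared difference. The means are:

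| | Fidelity 1 | Fidelity 2 |
|---|---|---|
| Arm 1 | 42 | 42 |
| Arm 2 | 0 | 10 |
| Arm 3 | 15 | 15 |

**Allocations compared.** For error probability $\delta$, suppose that arm $i$ is measured $n_{i,m}\ln(1/\delta)$ times at fidelity $m$, where
$$n_{1,2}=\tfrac1{324},\qquad n_{2,1}=\tfrac1{540},\qquad n_{2,2}=\tfrac1{1080},\qquad n_{3,2}=\tfrac1{405},\qquad n_{1,1}=n_{3,1}=0.$$
For every $\eta$, the experimenter needs one unit of evidence against the claim that arm 1 and a rival both have true value $\eta$. For the two rivals, her evidence is
$$\frac{(42-\eta)_+^2}{324}+\frac{(\eta-20)_+^2}{540}+\frac{(\eta-10)_+^2}{1080}\qquad\text{and}\qquad\frac{(42-\eta)_+^2}{324}+\frac{(\eta-15)_+^2}{405}.$$
Both expressions have minimum 1, attained at $\eta=30$. The total cost is $1/36$. We compare this with allocations that measure arm 2 at one fidelity only.

**Findings and observations.**

1. *The mixture is cheaper than either fidelity alone.* It spends $1/180$ on arm 2. With the other arms unchanged, fidelity 1 alone would require spending $1/160$, and fidelity 2 alone $1/175$.

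2. *No other allocation does as well.* At $\eta=30$, any adequate allocation satisfies
$$144n_{1,2}+100n_{2,1}+400n_{2,2}\ge1,\qquad144n_{1,2}+225n_{3,2}\ge1.$$
Adding these with weights $1/100$ and $4/225$ gives $4n_{1,2}+n_{2,1}+4n_{2,2}+4n_{3,2}\ge1/36$. An allocation of cost $1/36$ must therefore have $n_{1,1}=n_{3,1}=0$, and both evidence functions must have value 1 and slope 0 at $\eta=30$. These four linear equations have only the solution above.

3. *The mixture does not result from a tie.* The same four pairs remain optimal under all small changes of the six means, by Steps 3 and 4 of Appendix B.2.

After normalization, the weights $1/100$ and $4/225$ are the skeptic's equilibrium strategy.

## 3 Literature review

The closest work is Poiani et al. (2024). We use their model, their characterization of the minimal cost, and their reduction of the alternative hypotheses to a scalar level (Lemma 2, which we reprove). Their algorithm attains the minimal cost by subgradient ascent, without solving the max-min problem. Our subject is the solution of that problem. Later work treats other models, including proxies that improve with use (Lu et al., 2026) and two-fidelity search in minimax trees (Chen and Chen, 2026).

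Games between an experimenter and nature go back to Chernoff (1959). Garivier and Kaufmann (2016) and Russo (2020) characterized the optimal allocation for best-arm identification with one fidelity, and Kanarios et al. (2024) added arm-dependent costs. Degenne and Koolen (2019) used finitely supported mixed strategies of nature in general identification problems. From Qin and Russo (2024) we take the explicit analysis of the skeptic's equilibrium strategy under costs. We also take their division of an allocation into effort on the best arm and a remainder fixed by information balance.

Several other tools are classical. The use of Sard's theorem to obtain generic nondegeneracy follows Spingarn and Rockafellar (1979), and the stability of a nondegenerate optimum follows Fiacco (1976). The constant $e/(e-1)$ is familiar from ski rental (Karlin et al., 1994). Our random choice of scale in Theorem 2 is modeled on randomized threshold rounding, as in Shmoys et al. (1997).

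## 4 Problem formulation

There are $k\ge2$ arms and $M$ fidelities, with known costs $0<c_1<\dots<c_M$ and known bias bounds $\xi_1>\dots>\xi_M=0$. Measuring arm $i$ at fidelity $m$ costs $c_m$ and returns an independent outcome with unknown mean $\theta_{i,m}$. The *value* of arm $i$ is $\theta_i\triangleq\theta_{i,M}$, and
$$|\theta_{i,m}-\theta_i|\le\xi_m\qquad\text{for all }i,m.\tag{1}$$

### 4.1 Restrictions on outcome distributions

Outcomes come from a regular one-dimensional exponential family, parameterized by its mean. We write $\mathcal I$ for the open interval of means, $v(\cdot)$ for the variance function, and $\mathrm{KL}(\cdot,\cdot)$ for the divergence.

Let $\Theta\subset\mathcal I^{k\times M}$ be the set of instances that satisfy (1) and have a unique arm of highest value. "Open" and "almost every" refer to the topology and Lebesgue measure of $\mathbb R^{k\times M}$. When an instance $\boldsymbol\theta$ is fixed, we label its best arm 1 and call the arms $j\ge2$ *challengers*. The set $\mathrm{Alt}(\boldsymbol\theta)$ consists of the instances in $\Theta$ with a different best arm.

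### 4.2 Optimal allocations

A policy chooses measurements sequentially, stops almost surely, and names an arm. It is *$\delta$-correct* if it errs with probability at most $\delta$ on every instance in $\Theta$.

An *allocation* is an array $\boldsymbol w\in\mathbb R_+^{k\times M}$. Its entry $w_{i,m}$ is the amount spent on the pair $(i,m)$ per unit of $\ln(1/\delta)$. Its cost is $|\boldsymbol w|=\sum_{i,m}w_{i,m}$, and its *support* on arm $i$ is $S_i=\{m:w_{i,m}>0\}$.

**Definition 1.** An allocation is *sufficient* if
$$\sum_{i,m}w_{i,m}\frac{\mathrm{KL}(\theta_{i,m},\vartheta_{i,m})}{c_m}\ge1\qquad\text{for all }\boldsymbol\vartheta\in\mathrm{Alt}(\boldsymbol\theta).\tag{2}$$
It is *optimal* if it has minimal cost among sufficient allocations. We denote that cost by $\kappa_{\boldsymbol\theta}$.

Poiani et al. (2024, Theorems 3.1 and 4.1) prove that every $\delta$-correct policy has expected cost at least $\kappa_{\boldsymbol\theta}\ln(1/(2.4\delta))$. They also give $\delta$-correct policies with expected cost $(1+o(1))\kappa_{\boldsymbol\theta}\ln(1/\delta)$ at every instance as $\delta\to0$. Their "oracle weights" are our optimal allocations divided by $\kappa_{\boldsymbol\theta}$. The next lemma turns statements about allocations into statements about all policies.

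**Lemma 1.** *Consider any family of $\delta$-correct policies. Let $\boldsymbol w^\delta$ be the expected spending under $\boldsymbol\theta$, divided by $\ln(1/\delta)$. Every limit point of $\boldsymbol w^\delta$ as $\delta\to0$ is sufficient. In particular, if $|\boldsymbol w^\delta|\to\kappa_{\boldsymbol\theta}$ and the optimal allocation is unique, then $\boldsymbol w^\delta$ converges to it.*

Indeed, by the change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), the left side of (2) at $\boldsymbol w^\delta$ is at least $\ln(1/(2.4\delta))/\ln(1/\delta)$.

## 5 Main results, specialized to the Gaussian setting

In this section outcomes are Gaussian with known variance $\sigma^2$.

### 5.1 Evidence at a level

Through (1), each mean of the best arm gives a lower bound on its value, and each mean of a challenger gives an upper bound:
$$\ell_m\triangleq\theta_{1,m}-\xi_m\le\theta_1,\qquad u_{j,m}\triangleq\theta_{j,m}+\xi_m\ge\theta_j.$$
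With $\gamma_m^2\triangleq2\sigma^2c_m$, define
$$a_m(\eta)\triangleq\frac{(\ell_m-\eta)_+^2}{\gamma_m^2},\qquad b_{j,m}(\eta)\triangleq\frac{(\eta-u_{j,m})_+^2}{\gamma_m^2}.\tag{3}$$
These measure the information per unit of cost against the claims $\theta_1\le\eta$ and $\theta_j\ge\eta$. Write $\bar b_j=\max_mb_{j,m}$. For an allocation $\boldsymbol w$, put
$$A(\eta)=\sum_mw_{1,m}a_m(\eta),\qquad B_j(\eta)=\sum_mw_{j,m}b_{j,m}(\eta),\qquad D_j=A+B_j.$$

**Lemma 2.** *An allocation is sufficient if and only if $D_j(\eta)\ge1$ for every challenger $j$ and every $\eta\in\mathcal I$. It is enough to check $\eta\in[\theta_j,\theta_1]$.*

### 5.2 Properties of an optimal allocation: which fidelities are used

**Theorem 1 (Classification of supports).** *Fix $k$, $M$, the costs and the bias bounds.*

*(a) Almost every instance has a unique optimal allocation. Its supports are nonempty and satisfy*
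$$|S_j|\le2\ \text{ for every challenger }j,\qquad\qquad\sum_{i=1}^k|S_i|\le2k-2.\tag{4}$$

*(b) Let $S_1,\dots,S_k$ be any nonempty sets of fidelities satisfying (4). There is a nonempty open set of instances on which the optimal allocation is unique and has exactly these supports.*

For $k=2$, condition (4) forces one fidelity per arm, in agreement with Poiani et al. (2024). Each further arm makes room for one extra fidelity. As many as $k-2$ challengers can mix at once, or the best arm can use $\min\{k-1,M\}$ fidelities. By Lemma 1, on these instances *every* asymptotically optimal policy spends a positive fraction of its expected budget on each of those fidelities.

### 5.3 The price of one fidelity per arm

Let $\kappa^{\rm single}_{\boldsymbol\theta}$ be the least cost of a sufficient allocation that uses one fidelity per arm, chosen with full knowledge of $\boldsymbol\theta$. By Lemma 1, it bounds from below the asymptotic cost of any policy whose expected spending concentrates on one fidelity per arm.

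**Theorem 2 (Sharp price).** *Every instance satisfies*
$$\kappa^{\rm single}_{\boldsymbol\theta}\le\frac e{e-1}\,\kappa_{\boldsymbol\theta}.$$
*For $M=2$, the supremum of $\kappa^{\rm single}_{\boldsymbol\theta}/\kappa_{\boldsymbol\theta}$ over $k$, the costs and the instance equals $e/(e-1)$.*

**Remark 1 (Why mixing helps).** Cheap measurements of a challenger rule out large values of $\theta_j$, but say nothing about levels below $u_{j,1}$. If the best arm is measured precisely enough, its own evidence covers those levels. Otherwise a few accurate measurements of the challenger can make up the shortfall. With one challenger, the precision of the best arm can be tailored so that a single fidelity serves. With several challengers, one precision must serve them all.

### 5.4 Computing the optimal allocation through information balance

Fix the spending $\boldsymbol x\in\mathbb R_+^M$ on the best arm, and write $A_{\boldsymbol x}=\sum_mx_ma_m$. Let $\bar\theta=\max_{j\ge2}\theta_j$ and $X=\{\boldsymbol x\ge0:A_{\boldsymbol x}(\bar\theta)>1\}$.

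**Proposition 1.** *The vector $\boldsymbol x$ can be completed to a sufficient allocation if and only if $\boldsymbol x\in X$. In that case, the least amount that must be spent on challenger $j$ is*
$$V_j(\boldsymbol x)=\max_{\eta>\theta_j}\frac{1-A_{\boldsymbol x}(\eta)}{\bar b_j(\eta)},\tag{5}$$
*and two fidelities suffice to attain it. Hence $\kappa_{\boldsymbol\theta}$ is the minimum over $X$ of the convex function $\Phi(\boldsymbol x)=|\boldsymbol x|+\sum_jV_j(\boldsymbol x)$.*

Here $\boldsymbol x$ takes the role of the scalar exploitation rate in Qin and Russo (2024). A general-purpose cutting-plane method would work in $kM$ dimensions. Proposition 1 leaves only $M$.

**Theorem 3 (Efficient computation).** *For any instance and any $\epsilon\in(0,1)$, a sufficient allocation of cost at most $(1+\epsilon)\kappa_{\boldsymbol\theta}$ can be computed with $O\big((k+M)M^3\ln(kM/\epsilon)\big)$ arithmetic operations, comparisons and square roots. The implied constant is absolute.*

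## 6 Generalization to exponential family distributions

For a general family, replace (3) by
$$a_m(\eta)=\frac{\mathrm{KL}\big(\theta_{1,m},\min\{\theta_{1,m},\eta+\xi_m\}\big)}{c_m},\qquad b_{j,m}(\eta)=\frac{\mathrm{KL}\big(\theta_{j,m},\max\{\theta_{j,m},\eta-\xi_m\}\big)}{c_m},\qquad\eta\in\mathcal I.$$
Lemma 2 holds unchanged. The classification uses two assumptions.

**Assumption 1.** The function $\mathrm{KL}(\theta,\cdot)$ is convex for each $\theta\in\mathcal I$.

**Assumption 2.** There is a point $\eta_0$, with all $\eta_0\pm\xi_m\in\mathcal I$, such that both $c_mv(\eta_0+\xi_m)$ and $c_mv(\eta_0-\xi_m)$ are strictly increasing in $m$.

Assumption 1 holds for Gaussian, Bernoulli and Poisson outcomes. Assumption 2 says that, at some level, lower fidelities remain cheaper after adjusting for variance. It always holds for Gaussian outcomes, and for Poisson outcomes by taking $\eta_0$ large. For Bernoulli outcomes it holds with $\eta_0=1/2$ whenever $\xi_1<1/2$.

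**Theorem 4.** *Part (a) of Theorem 1 holds under Assumption 1. Part (b) holds under Assumptions 1 and 2.*

A weaker form of Theorem 2 needs neither assumption.

**Proposition 2.** *For every exponential family, $\kappa^{\rm single}_{\boldsymbol\theta}\le2\kappa_{\boldsymbol\theta}$.*

## 7 Characterizing optimal allocations by the skeptic's strategy

We now adapt the "Skeptic's Standoff" game of Qin and Russo (2024). The experimenter divides one unit of money among the pairs $(i,m)$. The skeptic names a challenger $j$ and a level $\eta$, and pays her $D_j(\eta)$. By Lemma 2, the most she can guarantee is $1/\kappa_{\boldsymbol\theta}$.

Let the skeptic choose one level $\eta_j\in\mathcal I$ for each challenger, and play $(j,\eta_j)$ with probability proportional to a weight $q_j\ge0$. The *returns* of the measurements against this strategy are
$$R_{1,m}(\boldsymbol q,\boldsymbol\eta)=\sum_{j\ge2}q_ja_m(\eta_j),\qquad R_{j,m}(\boldsymbol q,\boldsymbol\eta)=q_jb_{j,m}(\eta_j).$$
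Call $(\boldsymbol q,\boldsymbol\eta)$ *admissible* if every return is at most 1. An admissible pair *certifies* an allocation $\boldsymbol w$ if the information balance condition
$$D_j(\eta_j)=1\quad\text{and}\quad D_j'(\eta_j)=0\qquad\text{for every }j\ge2\tag{6}$$
and the indifference condition
$$R_{i,m}(\boldsymbol q,\boldsymbol\eta)=1\qquad\text{whenever }w_{i,m}>0\tag{7}$$
both hold.

**Theorem 5 (Equilibrium).** *Under Assumption 1, an allocation is optimal if and only if some admissible pair certifies it. Any such pair has $\boldsymbol q>0$ and certifies every optimal allocation. Every optimal allocation has nonempty support on each arm. Moreover,*
$$\kappa_{\boldsymbol\theta}=\max\Big\{\sum_jq_j:(\boldsymbol q,\boldsymbol\eta)\text{ admissible}\Big\},$$
*and a certifying pair attains this maximum with $q_j=1/\bar b_j(\eta_j)$.*

**Corollary 1.** *For two Gaussian arms,*
$$\kappa_{\boldsymbol\theta}=\min_{m,m':\ \ell_m>u_{2,m'}}\left(\frac{\gamma_m+\gamma_{m'}}{\ell_m-u_{2,m'}}\right)^2.$$

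Indeed, a pair $(q,\eta)$ with $q>0$ is admissible exactly when $\ell_m-\gamma_m/\sqrt q\le\eta\le u_{2,m'}+\gamma_{m'}/\sqrt q$ for all $m,m'$. The displayed value is the largest $q$ for which such an $\eta$ exists.

**What is new in the equilibrium analysis.** For $M=1$, Theorem 5 reduces to conditions found by Qin and Russo (2024). The new step is to read (6) as the identity
$$\sum_{i,m}w_{i,m}\nabla R_{i,m}=\nabla\sum_jq_j,\tag{8}$$
where gradients are taken in $(\boldsymbol q,\boldsymbol\eta)$ and $\boldsymbol q>0$. The skeptic controls $2k-2$ numbers, and only two of them affect a given challenger. Each fidelity in use imposes one equation (7) on these numbers, and each such equation contains a mean that appears in no other. Generically, then, the equations cannot outnumber the skeptic's variables, which is condition (4). For the converse, we choose the skeptic's strategy first and solve (7) for the means.

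## 8 Conclusion

The existence of an optimal fidelity for each arm is special to two-armed problems. With $k$ arms, optimal experiments generically use up to $k-2$ additional arm–fidelity pairs. Forgoing them can raise the cost by about 58%, and for Gaussian outcomes by no more. It remains open to find the sharp price for other outcome distributions, and to classify supports when Assumption 1 fails and the skeptic may need several levels per challenger.

## Outline of appendix

1. Appendix A proves Lemma 2 and Theorem 5.
2. Appendix B proves Theorem 4, which contains Theorem 1.
3. Appendix C proves Theorem 2 and Proposition 2.
4. Appendix D proves Proposition 1 and Theorem 3.

## A Proof of the equilibrium characterization

We use the standard formula
$$\mathrm{KL}(\theta,\lambda)=\int_\theta^\lambda\frac{z-\theta}{v(z)}\,dz=(\theta-\lambda)^2\int_0^1\frac{s\,ds}{v(\theta+s(\lambda-\theta))}.\tag{9}$$
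It shows that $a_m$ and $b_{j,m}$ are continuously differentiable. It also shows that $a_m'\le0$, with strict inequality exactly where $a_m>0$, and that $b_{j,m}'\ge0$, with strict inequality exactly where $b_{j,m}>0$.

Under Assumption 1 these functions are convex. They are strictly convex where they are positive, because $\mathrm{KL}(\theta,\cdot)$ is real analytic and not affine.

### A.1 Proof of Lemma 2

Let $\boldsymbol\vartheta\in\mathrm{Alt}(\boldsymbol\theta)$ have best arm $j$, and put $\eta=\vartheta_1$. By (1), $\vartheta_{1,m}\le\eta+\xi_m$ and $\vartheta_{j,m}\ge\eta-\xi_m$. Hence the left side of (2) is at least $D_j(\eta)$.

Conversely, take a challenger $j$ and a level $\eta\in[\theta_j,\theta_1]$. Set
$$\vartheta_{1,m}=\min\{\theta_{1,m},\eta+\xi_m\},\qquad\vartheta_{j,m}=\max\{\theta_{j,m},\eta-\xi_m\},$$
and leave the other arms unchanged. This array satisfies (1), has $\vartheta_1=\vartheta_j=\eta$, and makes the left side of (2) equal to $D_j(\eta)$. Small shifts of whole arms move it into $\mathrm{Alt}(\boldsymbol\theta)$. By continuity, sufficiency implies $D_j(\eta)\ge1$.

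Finally, $B_j$ vanishes to the left of $\theta_j$ and $A$ vanishes to the right of $\theta_1$. By monotonicity, the minimum of $D_j$ over $\mathcal I$ is attained in $[\theta_j,\theta_1]$. ∎

The sufficient allocations form a closed set. It is nonempty, since spending enough on fidelity $M$ of each arm makes every $\min D_j$ exceed 1. So optimal allocations exist.

### A.2 Proof of Theorem 5

We begin with an observation:
$$D_j(\eta)\ge1\ \text{ and }\ D_j'(\eta)=0\quad\Longrightarrow\quad A(\eta)>0\ \text{ and }\ B_j(\eta)>0.\tag{10}$$
Indeed, one of the two terms is positive and so has a nonzero derivative. The other term then has a nonzero derivative too, and so is positive.

**Step 1: a lower bound.** For any sufficient $\boldsymbol w$ and any admissible pair,
$$|\boldsymbol w|\ \ge\ \sum_{i,m}w_{i,m}R_{i,m}\ =\ \sum_jq_jD_j(\eta_j)\ \ge\ \sum_jq_j.\tag{11}$$

**Step 2: consequences of a certificate.** Suppose $(\boldsymbol q,\boldsymbol\eta)$ certifies $\boldsymbol w$. By convexity and (6), $\boldsymbol w$ is sufficient. By (6) and (7), equality holds throughout (11). So $\boldsymbol w$ is optimal and $\kappa_{\boldsymbol\theta}=\sum_jq_j$.

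By (10), every arm has nonempty support. Admissibility and (7) then give $q_j\bar b_j(\eta_j)=1$, so $q_j>0$.

Any other optimal allocation also gives equality in (11). It therefore satisfies (7) and $D_j(\eta_j)=1$. Since its $D_j$ is at least 1 on the open interval $\mathcal I$, it also satisfies $D_j'(\eta_j)=0$. Thus the same pair certifies it.

**Step 3: existence of a certificate.** Let $\boldsymbol w^*$ be optimal, and define the concave functions $d_j(\boldsymbol w)=\min_{\eta\in[\theta_j,\theta_1]}D_j(\eta)$. The problem of minimizing $|\boldsymbol w|$ over $\boldsymbol w\ge0$ subject to all $d_j(\boldsymbol w)\ge1$ is strictly feasible. Hence there are multipliers $q_j\ge0$ such that $\boldsymbol w^*$ minimizes $|\boldsymbol w|-\sum_jq_jd_j(\boldsymbol w)$ over $\boldsymbol w\ge0$, and $q_j(d_j(\boldsymbol w^*)-1)=0$.

At $\boldsymbol w^*$, the function $D_j$ has a unique minimizer $\eta_j$. Otherwise it would be constant on an interval. Each of its convex summands would then be affine there, hence zero, contradicting $D_j\ge1$. Since $\eta_j$ minimizes $D_j$ over $\mathcal I$, we have $D_j'(\eta_j)=0$.

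By Danskin's theorem, uniqueness of the minimizer makes $d_j$ differentiable at $\boldsymbol w^*$. Its partial derivatives in $w_{1,m}$ and $w_{j,m}$ are $a_m(\eta_j)$ and $b_{j,m}(\eta_j)$. The first-order conditions for $\boldsymbol w^*$ thus say that $(\boldsymbol q,\boldsymbol\eta)$ is admissible and satisfies (7).

By (10), each challenger has nonempty support, so (7) forces $q_j>0$. Therefore $D_j(\eta_j)=d_j(\boldsymbol w^*)=1$, and (6) holds. ∎

## B Proof of the classification of supports

### B.1 Proof of part (a)

By symmetry, consider only instances with best arm 1. Call $(i,m)$ *tight* at $(\boldsymbol q,\boldsymbol\eta)$ if $R_{i,m}=1$.

**Lemma 3.** *For almost every instance, at every $(\boldsymbol q,\boldsymbol\eta)$ with $\boldsymbol q>0$, the gradients $\nabla R_{i,m}$ of the tight pairs are linearly independent.*

*Proof.* The returns are only piecewise smooth, so we treat each piece separately. Fix a nonempty set $T$ of arm–fidelity pairs. Fix also a set $P$ of pairs $(m,j)$ with $(1,m)\in T$ and $j\ge2$. Let $O$ be the open set of triples $(\boldsymbol\theta_T,\boldsymbol q,\boldsymbol\eta)\in\mathcal I^T\times(0,\infty)^{k-1}\times\mathcal I^{k-1}$ such that
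$$\eta_j<\ell_m\ \text{ for }(m,j)\in P,\qquad\qquad\eta_j>u_{j,m}\ \text{ for }(j,m)\in T,\ j\ge2.$$
Define a smooth map $F:O\to\mathbb R^T$ by
$$F_{1,m}=\sum_{j:(m,j)\in P}q_ja_m(\eta_j),\qquad F_{j,m}=q_jb_{j,m}(\eta_j),$$
and let $Z$ be the set on which every component of $F$ equals 1.

The component $F_{i,m}$ involves only one mean, $\theta_{i,m}$. Its derivative in that mean is nonzero on $Z$, because $\partial_\theta\mathrm{KL}(\theta,\lambda)$ has the sign of $\theta-\lambda$. So $\Lambda=\partial F/\partial\boldsymbol\theta_T$ is diagonal and invertible on $Z$. Thus $Z$ is a smooth manifold with local coordinates $(\boldsymbol q,\boldsymbol\eta)$.

In these coordinates, the projection of $Z$ to $\boldsymbol\theta_T$ has differential $-\Lambda^{-1}\nabla F$. By Sard's theorem, its critical values form a null set. For $\boldsymbol\theta_T$ outside that set, $\nabla F$ has independent rows at every point of $Z$ over $\boldsymbol\theta_T$. Discard the corresponding null sets of instances for the finitely many choices of $(T,P)$.

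Given a remaining instance and a pair $(\boldsymbol q,\boldsymbol\eta)$, take $T$ to be the tight set and $P=\{(m,j):(1,m)\in T,\ \eta_j<\ell_m\}$. The terms of $R_{1,m}$ omitted from $F_{1,m}$ have zero value and zero gradient at this point. So the point lies in $Z$, and the rows of $\nabla F$ are the gradients in question. ∎

Take an instance as in Lemma 3. By Theorem 5, one pair $(\boldsymbol q,\boldsymbol\eta)$ certifies all of its optimal allocations. Each of them has nonempty supports, vanishes outside the tight set, and solves (8). Linear independence leaves only one such solution.

The gradients lie in $\mathbb R^{2k-2}$, so at most $2k-2$ pairs are tight. The gradients belonging to challenger $j$ lie in the plane of $(q_j,\eta_j)$, so at most two of its pairs are tight. This proves (4). ∎

### B.2 Proof of part (b)

Write $S_1=\{m_1<\dots<m_p\}$ and $S=\{(i,m):m\in S_i\}$. Condition (4) implies that at least $p$ challengers have a single fidelity in their support. Relabel so that challengers $2,\dots,p+1$ do.

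**Step 1: reduction to a quadratic problem.** Take $\eta_0$ from Assumption 2 and a small $\nu>0$. In this proof, $\ell$, $u$ and $\eta$ denote local coordinates. The actual means are
$$\theta_{1,m}=\eta_0+\xi_m+\nu\ell_m,\qquad\theta_{j,m}=\eta_0-\xi_m+\nu u_{j,m},\tag{12}$$
and the actual levels are $\eta_0+\nu\eta_j$. The actual allocation and weights are $\boldsymbol w/\nu^2$ and $\boldsymbol q/\nu^2$.

Conditions (6) and (7) keep their form in these coordinates. By (9), the functions $a_m$ and $b_{j,m}$ become $(\ell_m-\eta)_+^2$ and $(\eta-u_{j,m})_+^2$, each multiplied by a factor that is smooth in all variables, including at $\nu=0$. At $\nu=0$ they are
$$a_m(\eta)=\frac{(\ell_m-\eta)_+^2}{\alpha_m^2},\qquad b_{j,m}(\eta)=\frac{(\eta-u_{j,m})_+^2}{\beta_m^2},$$
where $\alpha_m=\sqrt{2c_mv(\eta_0+\xi_m)}$ and $\beta_m=\sqrt{2c_mv(\eta_0-\xi_m)}$ are strictly increasing in $m$.

**Step 2: an equilibrium at $\nu=0$.** Write $q_j=t_j^2$ and $x_m=w_{1,m}$, with $x_m=0$ for $m\notin S_1$. Let $h_j$ be the average of $1/\beta_m$ over $m\in S_j$. Suppose that
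$$0<A(\eta_j)<1\qquad\text{and}\qquad t_j=\frac{-A'(\eta_j)}{2h_j(1-A(\eta_j))}.\tag{13}$$
Set $u_{j,m}=\eta_j-\beta_m/t_j$ for every $m$. Spend $q_j(1-A(\eta_j))$ on challenger $j$, divided equally over $S_j$. Then $R_{j,m}=1$ for every $m$, and
$$B_j(\eta_j)=1-A(\eta_j),\qquad B_j'(\eta_j)=2t_jh_j(1-A(\eta_j))=-A'(\eta_j).$$
So (6) holds. It remains to arrange (13) together with indifference for the best arm:
$$\sum_jt_j^2(\ell_m-\eta_j)_+^2=\alpha_m^2\qquad\text{for }m\in S_1.\tag{14}$$

Let $J_0=\{2\}\cup\{j:j>p+1\}$. For $j\in J_0$, put $\eta_j=0$ and $t_j=\lambda/h_j$, where $\lambda>0$ is chosen so that $\sum_{j\in J_0}t_j^2=1$.

For $s=2,\dots,p$, fix $\eta_{s+1}\in(\alpha_{m_{s-1}},\alpha_{m_s})$, put $x_{m_s}=\epsilon$, and define $t_{s+1}$ by the formula in (13). When $(\ell_m)_{m\in S_1}$ is near $(\alpha_m)_{m\in S_1}$, these $t_{s+1}$ do not involve $x_{m_1}$. They are smooth in $(\epsilon,\boldsymbol\ell)$ and vanish at $\epsilon=0$.

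At $\epsilon=0$, system (14) reads $\ell_m^2=\alpha_m^2$. By the implicit function theorem, it has a solution near $\ell_m=\alpha_m$ for small $\epsilon>0$. This solution satisfies (13) for $j=3,\dots,p+1$, and
$$0=\eta_2<\ell_{m_1}<\eta_3<\ell_{m_2}<\dots<\eta_{p+1}<\ell_{m_p}.\tag{15}$$
Now choose $x_{m_1}$ to solve
$$\sum_{m\in S_1}x_m\frac{\ell_m+\lambda\ell_m^2}{\alpha_m^2}=\lambda.$$
It is positive for small $\epsilon$. The equation says that $-A'(0)=2\lambda(1-A(0))$, which gives (13) for $j\in J_0$.

For $m\notin S_1$, define $\ell_m$ by equation (14) as well. Every return now equals 1. Moreover, $\ell_m$ is strictly increasing in $m$ and $u_{j,m}$ is strictly decreasing in $m$. For the pairs outside $S$, lower $\ell_m$ or raise $u_{j,m}$ slightly. This preserves (6), (7) and the strict orderings, and it makes the returns outside $S$ less than 1. We also have $u_{j,M}<\eta_j<\ell_M$.

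**Step 3: the gradients on $S$ are independent.** Suppose that $\sum_{(i,m)\in S}z_{i,m}\nabla R_{i,m}=0$. Take $j\in\{2,\dots,p+1\}$. Write $b$ and $z_j$ for the function and the coefficient of its only fidelity. The $q_j$ and $\eta_j$ components give
$$\sum_{m\in S_1}z_{1,m}a_m(\eta_j)+z_jb(\eta_j)=0,\qquad\sum_{m\in S_1}z_{1,m}a_m'(\eta_j)+z_jb'(\eta_j)=0.$$
Eliminating $z_j$ yields
$$\sum_{m\in S_1}z_{1,m}\,(a_mb'-a_m'b)(\eta_j)=0.$$
The coefficient of $z_{1,m}$ is positive if $\ell_m>\eta_j$, and zero otherwise. By (15), these $p$ equations form a triangular system with positive diagonal. Hence every $z_{1,m}$ is zero.

For any challenger $j$, the vectors $(b_{j,m},b_{j,m}')(\eta_j)=\big(t_j^{-2},\,2/(\beta_mt_j)\big)$ with $m\in S_j$ are independent, since there are at most two of them and the $\beta_m$ are distinct. So the remaining coefficients vanish too.

**Step 4: stability.** Consider the equations (8) and $R_{i,m}=1$ for $(i,m)\in S$. The unknowns are $(\boldsymbol w_S,\boldsymbol q,\boldsymbol\eta)$ and the parameters are $(\nu,\boldsymbol\ell,\boldsymbol u)$. The system is smooth near our solution, because none of its positive parts is evaluated at zero.

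Let $G$ be the matrix with rows $\nabla R_{i,m}$, $(i,m)\in S$. Let $H$ be the Hessian of $\sum_jq_jD_j(\eta_j)$ in $(\boldsymbol q,\boldsymbol\eta)$. By (6), $H$ is diagonal. Its entries are zero in the $q_j$ directions and $q_jD_j''(\eta_j)>0$ in the $\eta_j$ directions.

A vector $(d\boldsymbol w,\boldsymbol y)$ in the kernel of the Jacobian, with $\boldsymbol y=(d\boldsymbol q,d\boldsymbol\eta)$, satisfies
$$G\boldsymbol y=0,\qquad G^\top d\boldsymbol w+H\boldsymbol y=0.$$
Then $\boldsymbol y^\top H\boldsymbol y=0$, so $d\boldsymbol\eta=0$. The challenger rows of $G\boldsymbol y=0$ now give $d\boldsymbol q=0$, and Step 3 gives $d\boldsymbol w=0$. Thus the Jacobian is invertible.

By the implicit function theorem, the solution persists for all small $\nu$ and all $(\boldsymbol\ell,\boldsymbol u)$ in a fixed neighborhood. By continuity, $\boldsymbol w_S$ and $\boldsymbol q$ stay positive, the returns outside $S$ stay below 1, and the rows of $G$ stay independent.

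Fix a small $\nu>0$. For $m<M$, both $\nu(\ell_M-\ell_m)$ and $\nu(u_{j,m}-u_{j,M})$ lie in $(0,2\xi_m)$, so the means (12) satisfy (1). They form an open set of instances with best arm 1. On this set, Theorem 5 shows that our allocation is optimal. Every optimal allocation vanishes outside $S$ and solves (8), so it equals ours. ∎

## C Proofs for the price of one fidelity per arm

### C.1 An integral inequality

For $\rho>0$, $s>0$ and $U\in[0,1]$, define
$$P_s(U)=\frac1{\big[(1+s(\rho-1))_+^2-U\rho^2s^2\big]_+}\in(0,\infty].$$

**Lemma 4.** *If $0<s_-\le1/5\le s_+$, then for every $\rho>0$,*
$$\int_{1/e}^1\min\{P_{s_-}(U),P_{s_+}(U)\}\,dU\ \le\ 1-(1-1/\rho)_+^2.$$

*Proof.* Call the integral $I$ and the right side $T$. The interval of integration has length less than $0.64$. For $s<1$,
$$1/P_s(U)\ \ge\ f(s)\triangleq(1-s)(1-s+2s\rho).$$

If $\rho\le1$, then $f(s_-)\ge0.64$, so $I\le1=T$.

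If $1\le\rho\le2$, then $f(s_-)\ge1-s_-^2\ge0.96$, so $I\le2/3<3/4\le T$.

If $\rho\ge2$, then $f(s_-)\ge(1-s_-)(1+3s_-)\ge1$, so $P_{s_-}\le1$. For $2\le\rho\le5/2$, this gives $I\le0.64\le T$.

Now let $\rho\ge5/2$ and write $s=s_+$. Then $T=(2\rho-1)/\rho^2\ge\max\{2/(\rho+1),\,1.6/\rho\}$. There are three cases.

1. *Suppose $s\le1/2$.* The function $f$ is concave, with $f(1/5)=0.64+0.32\rho$ and $f(1/2)=0.25+0.5\rho$. Hence $f(s)\ge0.32(\rho+1)$, and $I\le2/(\rho+1)$.

2. *Suppose $s>1/2$ and $P_s(1)\le1$.* Then $1/P_s(U)\ge1+(1-U)\rho^2/4$. Since $\ln(1+z^2)\le z$ for $z\ge0$,
$$I\le\frac4{\rho^2}\ln(1+0.16\rho^2)\le\frac{1.6}\rho.$$

3. *Suppose $s>1/2$ and $P_s(1)>1$.* Put $a=1-1/\rho$ and $r=1/(\rho s)$. Then $P_s(U)=r^2/[(a+r)^2-U]_+$. This function is nondecreasing and equals 1 at $U_0=a^2+2ar$, so $U_0<1$. Using $P_{s_-}\le1$ above $U_0$,
$$I\le\int_0^{U_0}P_s(U)\,dU+1-U_0=2r^2\ln(1+a/r)+1-a^2-2ar\le1-a^2=T.\qquad∎$$

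### C.2 Proof of the upper bound in Theorem 2

Let $\boldsymbol w$ be optimal. We construct a random sufficient allocation with one fidelity per arm whose expected cost is at most $\frac e{e-1}|\boldsymbol w|$.

The function $A$ decreases continuously from $\infty$ to 0. Translate all means so that $A(0)=1$. The numbers $\pi_m=w_{1,m}a_m(0)$ then form a probability vector, supported on fidelities with $\ell_m>0$. For $\eta\ge0$,
$$A(\eta)=\sum_{m:\pi_m>0}\pi_m(1-\eta/\ell_m)_+^2.\tag{16}$$

**The best arm.** Draw $m$ from $\boldsymbol\pi$ and, independently, $U$ uniformly from $[1/e,1]$. Spend $\gamma_m^2/(U\ell_m^2)$ on fidelity $m$ of the best arm. Since $\mathbb E[1/U]=\frac e{e-1}$, the expected spending is at most $\frac e{e-1}\sum_mw_{1,m}$.

**A challenger.** Fix $j$. For $r_1,r_2>0$,
$$\min_\eta\left\{\frac{(\ell-\eta)_+^2}{r_1^2}+\frac{(\eta-u)_+^2}{r_2^2}\right\}=\frac{(\ell-u)_+^2}{r_1^2+r_2^2}.$$
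So, given $(m,U)$, the constraint of challenger $j$ is met by spending
$$\frac{\gamma_{m'}^2}{\big[(\ell_m-u_{j,m'})_+^2-U\ell_m^2\big]_+}\tag{17}$$
on fidelity $m'$ alone, whenever this amount is finite.

We select two candidates for $m'$. First, $\bar b_j(0)>0$. Otherwise $D_j(0)=1$ and $D_j'(0)=A'(0)<0$, contradicting sufficiency. Hence $\eta^{2/5}/\bar b_j(\eta)$ tends to zero at both ends of $(0,\infty)$, and it has a maximizer $\eta^\circ$.

The function $\sqrt{\bar b_j}$ is piecewise linear. Let $m_-$ and $m_+$ be fidelities attaining $\bar b_j$ immediately to the left and right of $\eta^\circ$. Put
$$s_\pm=\frac{\eta^\circ}{\eta^\circ-u_{j,m_\pm}}>0.$$
The one-sided logarithmic derivatives of $\eta^{2/5}/\bar b_j(\eta)$ at $\eta^\circ$ are $\frac2{\eta^\circ}(\frac15-s_\pm)$. Therefore $s_-\le1/5\le s_+$.

With $\rho=\ell_m/\eta^\circ$, the amount (17) for $m'=m_\pm$ equals $P_{s_\pm}(U)/\bar b_j(\eta^\circ)$. Let the challenger use the cheaper of the two. By Lemma 4 and (16), its expected spending is at most
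$$\frac e{e-1}\cdot\frac{1-A(\eta^\circ)}{\bar b_j(\eta^\circ)}\ \le\ \frac e{e-1}\cdot\frac{B_j(\eta^\circ)}{\bar b_j(\eta^\circ)}\ \le\ \frac e{e-1}\sum_{m'}w_{j,m'}.$$
Summing over the arms, some realization of $(m,U)$ has total cost at most $\frac e{e-1}\kappa_{\boldsymbol\theta}$. ∎

### C.3 Proof of sharpness in Theorem 2

Take $M=2$ and $K=k-1\ge3$ challengers. Normalize $\gamma_2=1$, and let $g_j=\sqrt{K/(j-1)}$ for $j=2,\dots,k$. Set
$$\ell_2=0,\qquad\ell_1=-\sqrt K,\qquad u_{j,2}=-\sqrt K,\qquad u_{j,1}=-g_j.$$
After multiplication by a small constant, these levels define an instance satisfying (1). That scaling does not change the ratio of costs, so we ignore it. The relevant levels are $\eta\in[-\sqrt K,0]$, where $a_1$ vanishes.

**One fidelity per arm.** The best arm must use fidelity 2. Let $x$ be its spending. If challenger $j$ uses fidelity 1, the constraint at $\eta=-g_j$ requires $xg_j^2\ge1$, that is, $j-1\le Kx$. So at least $K(1-x)$ challengers use fidelity 2. By the constraint at $\eta=0$, each of them costs at least $1/K$. Hence $\kappa^{\rm single}_{\boldsymbol\theta}\ge1$.

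**A mixed allocation.** Fix $\epsilon\in(0,1)$, and take $w_{1,1}=0$ and
$$w_{1,2}=\frac1e,\qquad w_{j,1}=\frac{\gamma_1^2}{\epsilon^2},\qquad w_{j,2}=\frac{\big(1-(g_j-\epsilon)^2/e\big)_+}{(\sqrt K-\sqrt e)^2}.$$
Consider a level $\eta=-z$.

- If $z\ge\sqrt e$, the best arm supplies one unit of evidence.
- If $z\le g_j-\epsilon$, fidelity 1 of the challenger supplies one unit.
- Otherwise the best arm supplies at least $(g_j-\epsilon)^2/e$, and fidelity 2 of the challenger supplies the rest.

So the allocation is sufficient. Let $\gamma_1\to0$, then $\epsilon\to0$, then $K\to\infty$. Its cost tends to
$$\frac1e+\int_{1/e}^1\Big(1-\frac1{et}\Big)\,dt=1-\frac1e.\qquad∎$$

### C.4 Proof of Proposition 2

An optimal allocation has $A(\bar\theta)\ge1$ and $A(\theta_1)=0$. Choose $\eta$ with $A(\eta)=1/2$. Then $B_j(\eta)\ge1/2$ for every $j$.

Move all spending on each arm to a fidelity that maximizes $a_m(\eta)$ or $b_{j,m}(\eta)$, and double it. By monotonicity, the new $A$ is at least 1 at every level up to $\eta$. Each new $B_j$ is at least 1 at every level from $\eta$ on. By Lemma 2, the new allocation is sufficient. ∎

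## D Proofs for the computation of the optimal allocation

### D.1 Proof of Proposition 1

Every allocation has $B_j(\theta_j)=B_j'(\theta_j)=0$. If $A_{\boldsymbol x}(\theta_j)\le1$, then either $D_j(\theta_j)<1$, or $D_j(\theta_j)=1$ with $D_j'(\theta_j)<0$. So no completion exists when $\boldsymbol x\notin X$.

Let $\boldsymbol x\in X$. The ratio in (5) is negative near $\theta_j$, positive at $\theta_1$, and decreasing beyond $\theta_1$. It therefore attains a positive maximum $V=V_j(\boldsymbol x)$ at some $\eta_j\in(\theta_j,\theta_1]$. Any completion that spends $y$ on challenger $j$ satisfies
$$y\,\bar b_j(\eta_j)\ge B_j(\eta_j)\ge1-A_{\boldsymbol x}(\eta_j),$$
so $y\ge V$.

Conversely, $A_{\boldsymbol x}+V\bar b_j\ge1$ on $(\theta_j,\infty)$, with equality at $\eta_j$. Let $m_-$ and $m_+$ attain $\bar b_j$ immediately to the left and right of $\eta_j$. Then
$$Vb_{j,m_-}'(\eta_j)\le-A_{\boldsymbol x}'(\eta_j)\le Vb_{j,m_+}'(\eta_j).$$
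Divide $V$ between $m_-$ and $m_+$ so that $B_j'(\eta_j)=-A_{\boldsymbol x}'(\eta_j)$. This gives $D_j(\eta_j)=1$ and $D_j'(\eta_j)=0$, and convexity gives $D_j\ge1$.

Finally, $V_j$ is convex because it is a supremum of affine functions of $\boldsymbol x$. ∎

### D.2 Proof of Theorem 3

**Evaluating $\Phi$.** The points $\ell_m$ and the breakpoints of $\bar b_j$ divide $(\theta_j,\theta_1]$ into $O(M)$ intervals. These do not depend on $\boldsymbol x$, and they can be found for all $j$ in $O(kM^2)$ operations.

On each interval, $\bar b_j=b_{j,m}$ for a single $m$, and $A_{\boldsymbol x}$ is a quadratic. Its coefficients are partial sums over the sorted $\ell_m$, all of which can be computed in $O(M)$ operations. The ratio (5) is then a polynomial of degree at most two in $1/(\eta-u_{j,m})$, so it is maximized over the interval in $O(1)$ operations.

Thus, for $\boldsymbol x\in X$, we obtain in $O(kM)$ operations the value $\Phi(\boldsymbol x)$, the maximizers $\eta_j$, and the completion from Appendix D.1. We also obtain the subgradient
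$$g_m=1-\sum_j\frac{a_m(\eta_j)}{\bar b_j(\eta_j)},$$
which is one minus the return of fidelity $m$ of the best arm against the weights $q_j=1/\bar b_j(\eta_j)$.

**An initial bound.** Let $\kappa_j$ be the optimal cost when only arms 1 and $j$ are present, as given by Corollary 1. Put $\kappa_0=\sum_j\kappa_j$, which takes $O(kM^2)$ operations. Adding the two-arm allocations shows that $\kappa_{\boldsymbol\theta}\le\kappa_0$. Dropping constraints shows that each $\kappa_j\le\kappa_{\boldsymbol\theta}$, so $\kappa_0\le k\kappa_{\boldsymbol\theta}$.

**The search.** Run the central-cut ellipsoid method in $\mathbb R^M$, starting from the ball of radius $2\kappa_0$ about the origin. At the current center $\boldsymbol x$, keep the following half-space.

1. If some $x_m<0$, keep $\{\boldsymbol x':x_m'\ge x_m\}$.
2. Otherwise, if $A_{\boldsymbol x}(\bar\theta)\le1$, keep $\{\boldsymbol x':A_{\boldsymbol x'}(\bar\theta)\ge A_{\boldsymbol x}(\bar\theta)\}$.
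3. Otherwise, record $\boldsymbol x$ and keep $\{\boldsymbol x':\boldsymbol g^\top(\boldsymbol x'-\boldsymbol x)\le0\}$. If $\boldsymbol g=0$, stop, since $\boldsymbol x$ is optimal.

Each update takes $O(M^2)$ operations and multiplies the volume by at most $\exp(-1/(2M+2))$ (Grötschel et al., 1988, Chapter 3). For $M=1$ the method is bisection.

Let $\boldsymbol x^*$ minimize $\Phi$, and consider the cube $Q=\boldsymbol x^*+[0,\epsilon\kappa_{\boldsymbol\theta}/M]^M$. It lies in $X$ and in the initial ball. Each $V_j$ is nonincreasing in every coordinate, so $\Phi\le(1+\epsilon)\kappa_{\boldsymbol\theta}$ on $Q$.

The initial volume is at most $(4k\kappa_{\boldsymbol\theta})^M$. After more than $2M(M+1)\ln(4kM/\epsilon)$ steps, the ellipsoid has smaller volume than $Q$. So some $\boldsymbol x'\in Q$ has been cut off.

Cuts of the first two kinds remove no point of $X$. Hence some recorded center satisfies $\boldsymbol g^\top(\boldsymbol x'-\boldsymbol x)>0$, and therefore
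$$\Phi(\boldsymbol x)<\Phi(\boldsymbol x')\le(1+\epsilon)\kappa_{\boldsymbol\theta}.$$
Return the completion of the best recorded center. There are $O(M^2\ln(kM/\epsilon))$ steps, each taking $O(kM+M^2)$ operations. ∎
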